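# Depth Discounts Information: Sharp Generalization Bounds for Networks of Contraction Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

For a network of $L$ layers that each contract information by a factor $\eta$, known bounds on the expected generalization error scale as $\eta^{L/2}\sqrt{I(S;W)/n}$. They leave two questions open: (1) does information cost the same whichever layer stores it; and (2) can contraction help a network that stays accurate at every depth? For a loss in $[0,1]$, $q$ classes and any learning algorithm, we prove

$$
\big|\mathbb E[R(W)-R_S(W)]\big|\le\Delta+42\,\eta^{L/2}\sqrt{\frac{q+\sum_{k=1}^{L+1}\eta^{k-1}I(S;w_k\mid w_{<k})}{n}},
$$

where $w_k$ is the $k$-th layer, $w_{L+1}$ is the classifier, and $\Delta\le\frac12\sqrt{q/n}$ comes from the label frequencies. Information is therefore discounted geometrically with the depth at which it is stored. For the classifier, the factor $\eta^{L/2}$ improves to $\eta^L$. We give a matching lower bound for every allocation of information among the layers. We then let each layer preserve $r$ directions and contract only the rest. Such networks can have zero risk at any depth, yet they obey a discounted bound whose leading constant is optimal.

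## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ consist of independent examples $Z_i=(X_i,Y_i)$ with law $D$, where the label takes $q$ values. A learning algorithm $P_{W|S}$ returns the weights $W=(w_1,\dots,w_L,h)$ of a deep neural network (DNN) with $L$ hidden layers and classifier $h$. For a loss $\ell$, the two risks and the expected generalization error are

$$
R(w)=\mathbb E_{Z\sim D}\,\ell(w,Z),\qquad R_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad G=\mathbb E[R(W)-R_S(W)].
$$

Russo and Zou [1] and Xu and Raginsky [2] bounded $G$ by mutual information. Zhang, Liu and Tao [3] proposed that, for a $\sigma$-sub-Gaussian loss, layers that lose information strengthen this to

$$
G\le\eta^{L/2}\sqrt{2\sigma^2I(S;W)/n},\tag{1}
$$

where $\eta$ is the geometric mean of the contraction factors. As Section 2 explains, (1) needs two repairs: the layers must be random, and the labels need a separate term. The strongest version we know is that of He and Goldfeld [4]. For networks with Dropout, DropConnect or Gaussian noise, they prove bounds of the form

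$$
|G|\le\frac{\sigma\sqrt2}{n}\sum_{i=1}^n\sqrt{\eta^LI(X_i;W\mid Y_i)+I(Y_i;W)}.\tag{2}
$$

Neither bound distinguishes between the layers in which information is stored.

Under the same contraction hypothesis, Theorem 1 replaces $I(S;W)$ by a sum in which layer $k$ has weight $\eta_1\cdots\eta_{k-1}$. Theorem 2 shows that this sum determines the worst-case error up to a universal constant. There are networks on which (2) has order $\eta^{L/2}$, while our bound and the true error have order $\eta^L$.

When $\eta^L$ is small, the output of such a network is nearly independent of its input. Zhang, Liu and Tao end by asking how to discard redundant information without damaging the useful part. Theorems 3 and 4 give a sharp generalization bound for layers that do this. For these layers the usual contraction factor can equal $1$, so that (2) gains nothing from depth.

Section 2 sets up the model, and Section 3 states two splitting lemmas. Sections 4 and 5 contain the main results, and Section 6 applies them. Section 7 compares them with earlier work. Proofs are collected in Section 8, and Section 9 concludes.

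## 2 The Layers of a DNN as Markov Kernels

All spaces are standard Borel and all kernels are jointly measurable. Given the weights, an input $T_0=x$ passes through a Markov chain $T_0\to T_1\to\dots\to T_L$, whose $k$-th kernel $K_k$ is determined by $w_k$. The loss is

$$
\ell(w,(x,y))=\mathbb E[\psi(w,T_L,y)\mid T_0=x],
$$

where $\psi$ takes values in $[0,1]$, except in Corollary 1. The algorithm sees the raw sample and may train every layer.

For a kernel $K$, we write $K_t=K(t,\cdot)$ and $Kf(t)=\int f\,dK_t$, so $K_t1$ is the mass of $K_t$. In a product of kernels, the leftmost acts on the input first.

**Definition 1 (Contraction layer).** A Markov kernel $K$ is an *$\epsilon$-contraction* if $\mathrm{KL}(\mu K\|\mu'K)\le\epsilon\,\mathrm{KL}(\mu\|\mu')$ for all input laws $\mu,\mu'$.

This is the strong data processing inequality of Ahlswede and Gács [5], on which [3] and [4] rest. By [6, Theorems 3 and 4], it is equivalent to contraction of mutual information, and also to

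$$
\operatorname{Var}_\mu(Kf)\le\epsilon\operatorname{Var}_{\mu K}(f)\quad\text{for all }\mu\text{ and all }f\in L^2(\mu K).\tag{3}
$$

The factors multiply under composition. For example, Dropout at rate $\delta$ on $d$ units is a $(1-\delta^d)$-contraction [4].

A nonconstant deterministic layer has factor $1$, whatever its rank. Moreover, no layer acts on the labels. Take independent uniform labels in $\{\pm1\}$, fix any hidden layers, and let $h$ predict the majority label. Then $I(S;W)\le\log2$, while Hölder's inequality with the second and fourth moments gives

$$
G=\tfrac12\,\mathbb E\Big|\frac1n\sum_iY_i\Big|\ge\frac1{\sqrt{12n}}\tag{4}
$$

at every depth. Hence (1) cannot hold with $\eta$ bounded away from $1$. We isolate this effect in

$$
\Delta=\mathbb E\,\mathrm{TV}\Big(\frac1n\sum_iP_{Y_i|W},\,P_Y\Big)\le\min\Big\{\frac12\sqrt{\frac qn},\ \frac1n\sum_i\sqrt{\frac{I(Y_i;W)}2}\Big\}.
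$$

Both estimates use convexity. The first then follows from the variance of the empirical label frequencies, and the second from Pinsker's inequality.

## 3 The Structure of Information Loss

Our first lemma splits a contraction into three parts: one that ignores the input, one that is a linear model of small norm, and one of mass at most $\epsilon$.

**Lemma 1 (proved in 8.1).** *Let $K$ be an $\epsilon$-contraction. Then $\mathrm{TV}(K_t,K_{t'})\le\sqrt\epsilon$ for all $t,t'$. Moreover,*

$$
K_t=\zeta+a_t\zeta+B_t,
$$

*where $\zeta$ is a measure with mass in $[1-\epsilon,1]$, $a_t$ is a real function, $B_t$ is a nonnegative measure with $B_t1\le\epsilon$, and*

$$
\|K_t-\zeta\|_1\le2\sqrt\epsilon,\qquad\int a_t^2\,d\zeta\le16\epsilon,\qquad\int|a_t|\,d\zeta\le2\sqrt{\epsilon-B_t1}.
$$

We next weaken Definition 1.

**Definition 2 (Partial contraction layer).** A Markov kernel $K$ is an *$(r,\epsilon)$-contraction* if, for every finitely supported law $\mu$, the operator $K:L^2(\mu K)\to L^2(\mu)$ has at most $r$ singular values larger than $\sqrt\epsilon$.

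The squared nontrivial singular values are the principal inertia components [7]. By (3), an $\epsilon$-contraction is a $(1,\epsilon)$-contraction, with the constants as the exceptional direction.

For another example, suppose that on every input, with probability at least $1-\epsilon$, a layer outputs one of $r$ codewords, as in randomly applied quantization. Then $(Kf)^2\le\epsilon K(f^2)$ whenever $f$ vanishes on the codewords. The layer is therefore an $(r,\epsilon)$-contraction.

**Lemma 2 (proved in 8.2).** *Let $K$ be an $(r,\epsilon)$-contraction with $0<\epsilon<1$. Let $\mu$ be any input law and $\nu=\mu K$. There are Markov kernels $A,B$ such that $K=(1-\epsilon)A+\epsilon B$, $A_t\ll\nu$ for $\mu$-almost every $t$, and*

$$
\iint\Big(\frac{dA_t}{d\nu}\Big)^2d\nu\,\mu(dt)\le\frac{4r}{1-\epsilon}.
$$

The weight of $B$ is exactly $\epsilon$, so the lemma can be iterated without losing a constant per layer.

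## 4 A Discounted Exponential Bound for DNNs

Fix $\eta_1,\dots,\eta_L\in(0,1]$. Put $\pi_k=\eta_1\cdots\eta_k$, $\pi_0=1$, $\pi_{L+1}=0$ and $\eta=\pi_L^{1/L}$. Write $w_{L+1}=h$, and for $1\le k\le L+1$ let

$$
p_k=\pi_{k-1}-\pi_k,\qquad I_k=I(S;w_1,\dots,w_k).
$$

The $p_k$ sum to one. The *discounted information* is

$$
I_\eta=\sum_{k=1}^{L+1}p_kI_k=\sum_{k=1}^{L+1}\pi_{k-1}\,I(S;w_k\mid w_{<k})\le I(S;W).
$$

**Theorem 1 (proved in 8.3).** *Suppose that $K_k$ is an $\eta_k$-contraction for every $k$ and every value of $w_k$. Then, for every $D$ and every algorithm,*

$$
|G|\le\Delta+42\,\eta^{L/2}\sqrt{\frac{I_\eta+q}{n}}.\tag{5}
$$

*The bound remains valid with $\sum_kp_k\min\{I_k,n\}$ in place of $I_\eta$.*

If all factors equal $\eta<1$ and each layer adds at most $b$ nats, then $I_\eta\le b/(1-\eta)$, whereas $I(S;W)$ can be $(L+1)b$. If only the classifier is trained, (5) gives

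$$
|G|\le\Delta+42\,\eta^{L/2}\sqrt{q/n}+42\,\eta^{L}\min\big\{\sqrt{I(S;W)/n},\,1\big\}.
$$

The exponent in front of the mutual information has doubled.

**Theorem 2 (proved in 8.4).** *Let $0\le\iota_1\le\dots\le\iota_{L+1}\le n$. There are a binary classification problem with the 0–1 loss, a network of $\eta_k$-contractions, and an algorithm with $I_k\le\iota_k$ for all $k$, such that*

$$
G\ge\frac15\,\eta^{L/2}\sqrt{\frac{\sum_kp_k\iota_k}{n}}.
$$

Together with (4), these theorems settle the binary case. Whenever $\iota_{L+1}\ge\log2$, the largest possible $|G|$ under these budgets is, up to universal constants,

$$
\frac1{\sqrt n}+\eta^{L/2}\sqrt{\frac{\sum_kp_k\iota_k}{n}}.
$$

The discount extends to unbounded losses at the price of a logarithm.

**Corollary 1 (proved in 8.6).** *Keep the contraction hypothesis of Theorem 1, and let $\mathcal B$ be the right side of (5). Instead of boundedness, assume that $\psi(w,T_L,Y)$ is $\sigma$-sub-Gaussian for every $w$ when $(T_0,Y)\sim D$. Then*

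$$
|G|\le\sigma\sqrt{8\log(2n)}\;\mathcal B+2\sigma\,\frac{\eta^LI(S;W)+q+1}{n}.
$$

## 5 Generalization of DNNs That Keep the Signal

**Theorem 3 (proved in 8.5).** *Suppose that $K_k$ is an $(r,\eta_k)$-contraction for every $k$ and every value of $w_k$. Then, for every $D$ and every algorithm,*

$$
|G|\le\sum_{k=1}^{L+1}p_k\min\Big\{\sqrt{\frac{I_k}{2n}},1\Big\}+\sqrt{\frac{qr}n}\sum_{k=1}^L\pi_{k-1}\sqrt{1-\eta_k}.
$$

The preserved directions may depend on the weights, so they can be learned. The term containing $I(S;W)$ again has coefficient $p_{L+1}=\eta^L$. For equal factors, the second summand is at most $\sqrt{qr/((1-\eta)n)}$.

**Theorem 4 (proved in 8.4).** *Let $0\le\iota_1\le\dots\le\iota_{L+1}<\infty$. Over binary problems, networks of $(2,\eta_k)$-contractions and algorithms with $I_k\le\iota_k$,*

$$
\sup G\ge\frac12\sum_{k=1}^{L+1}p_k\sqrt{1-e^{-2\iota_k/n}}.
$$

*The networks used can fit every binary labelling of their inputs with zero loss, at any depth.*

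Fix $r\ge2$, $q=2$ and the factors. If $\iota_{L+1}/n\to0$ and $\sum_kp_k\sqrt{\iota_k}\to\infty$, the ratio of the upper and lower bounds tends to $1$.

## 6 Stability, Noisy SGD and Sample Complexity

The quantity $|G|$ equals the average replace-one hypothesis stability of [3, Section 5]. Each of our upper bounds is therefore also a stability rate. We give two further consequences.

### 6.1 Noisy SGD

Start from weights independent of $S$, and update every layer $k\le L+1$ by

$$
w_{k,t}=w_{k,t-1}-\alpha_{k,t}\,g_{k,t}+N_{k,t}.
$$

Here $g_{k,t}$ is a stochastic gradient with $\mathbb E\|g_{k,t}\|^2\le M_k^2$, and $N_{k,t}\sim\mathcal N(0,\tau_{k,t}^2\mathrm{Id})$ is fresh noise.

**Corollary 2 (proved in 8.6).** *For this algorithm,*

$$
I_\eta\le\sum_{k=1}^{L+1}\pi_{k-1}\sum_t\frac{\alpha_{k,t}^2M_k^2}{2\tau_{k,t}^2}.
$$

For the same contribution to (5), layer $k$ needs only $\pi_{k-1}$ times the noise variance of the first layer.

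### 6.2 Sample Complexity Independent of Depth

**Corollary 3 (proved in 8.6).** *Suppose that every hidden layer is an $(r,\eta)$-contraction, $\eta<1$, with at most $e^b$ possible weight settings. Place no restriction on the classifier. Then every algorithm satisfies*

$$
|G|\le\frac{\sqrt{b/2}+\sqrt{qr}}{\sqrt{(1-\eta)n}}+\eta^L.
$$

*The same quantity bounds the expected excess risk of any empirical risk minimizer.*

## 7 Discussions

### 7.1 The Relationship to Earlier Bounds

Consider the network of Theorem 2 with $\iota_1=\dots=\iota_L=0$ and $\iota_{L+1}=n$. Its proof gives $G=\frac12\eta^L\rho$, where $\rho=\mathbb E[Y_ih(X_i)]$ is bounded below by a positive constant. Pinsker's inequality gives $I(Z_i;W)\ge\rho^2/2$, so the right side of (2), with $\sigma=1/2$, is at least $\frac12\eta^{L/2}\rho$. Theorem 1 gives $O(\eta^L)$ whenever $n\ge\eta^{-2L}$.

This gain cannot be had by using total variation contraction coefficients instead. They equal $\sqrt{\eta_k}$ in the networks of Theorem 2, and $1$ in those of Theorem 4.

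The closest layerwise result is due to Asadi and Abbe [8], who bound $G$ by a weighted sum of the $\sqrt{I_k/n}$. In their terminology, $I_\eta$ is a multilevel relative entropy. Their weights come from confining each matrix to a ball around a reference matrix, with a Lipschitz loss. Ours come from information loss in the preceding layers, and need no norm or Lipschitz assumption.

### 7.2 Limits of the Results

The constant $42$ is not optimized. Also, (2) uses individual-sample information [9], so it can be smaller on particular problems. We do not claim that the logarithm in Corollary 1 is needed.

As in [4], the factors are uniform over weights and inputs, and they can be close to $1$ for wide layers. Both risks are those of the randomized network.

## 8 Proofs

For a function $g(w,z)$, put

$$
\operatorname{gen}(g)=\mathbb E\Big[\int g(W,z)\,D(dz)-\frac1n\sum_ig(W,Z_i)\Big].
$$

This is linear in $g$, and $G=\operatorname{gen}(\ell)$. We repeatedly use the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

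### 8.1 Proof of Lemma 1

We begin with two known facts (see [6, 10]). Let $p,p'$ be densities of $K_t,K_{t'}$, and let $\chi=\frac12\int(p-p')^2/(p+p')$. Apply (3) with $\mu$ uniform on $\{t,t'\}$ and $f=(p-p')/(p+p')$. The two variances are $\chi^2$ and $\chi$, so $\chi\le\epsilon$. Cauchy–Schwarz gives $\mathrm{TV}(K_t,K_{t'})\le\sqrt\chi\le\sqrt\epsilon$. Since $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(p+p')$, we also have $\int\sqrt{pp'}\ge1-\epsilon$.

We now use the argument behind Jung's theorem, in the Hilbert space of square roots of measures with $\langle\sqrt P,\sqrt Q\rangle=\int\sqrt{dP\,dQ}$. Let $z$ be the point of least norm in the closed convex hull of the unit vectors $\sqrt{K_t}$. A minimizing sequence involves only countably many $K_t$. Thus $z$ is a nonnegative function in an ordinary $L^2$ space, and $z=\sqrt\zeta$ for a measure $\zeta$.

The pairwise inner products give $1-\epsilon\le\|z\|^2\le1$. Minimality gives $\langle\sqrt{K_t},z\rangle\ge\|z\|^2$ for every $t$. Write the Lebesgue decomposition as $K_t=v_t^2\zeta+K_t^\perp$ with $v_t\ge0$. Then

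$$
\int(v_t-1)^2d\zeta+K_t^\perp1=\|\sqrt{K_t}-z\|^2\le1-\|z\|^2\le\epsilon.\tag{6}
$$

In particular, $\|K_t-\zeta\|_1\le\|\sqrt{K_t}-z\|\,\|\sqrt{K_t}+z\|\le2\sqrt\epsilon$. Define

$$
B_t=(v_t-2)_+^2\,\zeta+K_t^\perp,\qquad a_t=v_t^2-1-(v_t-2)_+^2,\qquad e_t=(v_t-1)^2-(v_t-2)_+^2 .
$$

Then $K_t=\zeta+a_t\zeta+B_t$ and $e_t\ge0$, and (6) reads $\int e_t\,d\zeta\le\epsilon-B_t1$.

Where $v_t\le2$, we have $a_t=(v_t-1)(v_t+1)$ and $e_t=(v_t-1)^2$. Where $v_t=2+s$ with $s\ge0$, we have $a_t=3+4s$ and $e_t=1+2s$. In both cases,

$$
|a_t|\le4|v_t-1|,\qquad a_t^2\le2e_t(v_t^2+1).
$$

The first inequality and (6) give $\int a_t^2d\zeta\le16\epsilon$. The second, with Cauchy–Schwarz and $\int(v_t^2+1)d\zeta\le2$, gives the last claim. ∎

If $K$ depends measurably on weights, a geometrically convergent minimizing sequence can be selected universally measurably [11, Proposition 7.50]. Lebesgue decompositions have jointly measurable versions. The objects above may therefore be integrated over the weights.

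### 8.2 Proof of Lemma 2

We test the hypothesis on a random finite input law. The use of Jensen's inequality and of a Poisson codebook is borrowed from one-shot coding theory [12, 13].

For finite measures $P,Q$, let

$$
H(P,Q)=\int\frac{dP}{d(P+Q)}\,dP=\sup_{0\le\varphi\le1}\Big\{2\int\varphi\,dP-\int\varphi^2\,d(P+Q)\Big\}.
$$

The second form shows that $\mathbb EH(P,Q)\ge H(P,\mathbb EQ)$ for random $Q$.

Let $m$ be a bounded positive measurable function. Let $t_1,\dots,t_N$ be a Poisson process of intensity $m\,d\mu$, and give $t_i$ probability proportional to $1/m(t_i)$. For this input law, $K$ has rank at most $N$ and norm at most $1$. Its squared Hilbert–Schmidt norm therefore satisfies

$$
\sum_iH\Big(K_{t_i},\ m(t_i)\sum_{j\ne i}\frac{K_{t_j}}{m(t_j)}\Big)\le\epsilon N+(1-\epsilon)r .
$$

This also holds when $N=0$. Take expectations using the Mecke formula [14, Theorem 4.1], by which the other points, seen from a given point, form the same Poisson process. Since $\mathbb E\sum_jK_{t_j}/m(t_j)=\nu$, we obtain

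$$
\int m(t)\big[H(K_t,m(t)\nu)-\epsilon\big]\,\mu(dt)\le(1-\epsilon)r.\tag{7}
$$

Write $K_t=v_t\nu+K_t^\perp$. For a number $m>0$, let $\varphi_{t,m}=dK_t/d(K_t+m\nu)$. It equals $v_t/(v_t+m)$ on the absolutely continuous part and $1$ on the singular part. Put

$$
b_t(m)=\int\varphi_{t,m}^2\,dK_t,\qquad e_t(m)=\int\Big(\frac{mv_t}{v_t+m}\Big)^2d\nu ,
$$

and extend these definitions to $m=\infty$ by taking limits. The identity $\varphi=\varphi^2+\varphi(1-\varphi)$ gives

$$
mH(K_t,m\nu)=m\,b_t(m)+e_t(m).
$$

The function $b_t$ is continuous and nonincreasing, with $b_t(0+)=1$. The function $e_t$ is nondecreasing.

Let $m^*(t)=\sup\{m:b_t(m)\ge\epsilon\}\in(0,\infty]$. Apply (7) with $m=\min\{m^*,M\}$:

$$
\int\big[e_t(m(t))+m(t)\big(b_t(m(t))-\epsilon\big)\big]\mu(dt)\le(1-\epsilon)r.
$$

Both terms are nonnegative. Letting $M\to\infty$ gives $\int e_t(m^*(t))\,\mu(dt)\le(1-\epsilon)r$. We also get $b_t(m^*(t))=\epsilon$ almost everywhere. Where $m^*$ is finite this follows from continuity, and where it is infinite it follows because the second term has bounded integral.

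With $\varphi=\varphi_{t,m^*(t)}$, set $\epsilon B_t=\varphi^2K_t$ and $(1-\epsilon)A_t=(1-\varphi^2)K_t$. On the exceptional null set, put $A_t=B_t=K_t$. Both are Markov kernels. Off that set, $(1-\epsilon)A_t$ has density $(1+\varphi)\,m^*v_t/(v_t+m^*)$ with respect to $\nu$. Its squared $L^2(\nu)$ norm is at most $4e_t(m^*(t))$, and integrating over $t$ finishes the proof. ∎

### 8.3 Proof of Theorem 1

We use the supersample of Steinke and Zakynthinou [15]. Let $\tilde Z=(Z_i^+,Z_i^-)_{i\le n}$ be $2n$ independent examples. Let $U$ be a vector of independent uniform signs, and take $S=(Z_i^{U_i})_{i\le n}$. For a function $V$ of $W$, put

$$
C(V)=I(U;V\mid\tilde Z)\le\min\{I(S;V),n\}.
$$

For bounded $g$, let $d_i=g(W,Z_i^-)-g(W,Z_i^+)$. Then $\operatorname{gen}(g)=\mathbb E\langle U,d\rangle/n$.

The next lemma shows that a linear model pays only for the information in its features. Its proof uses a quadratic offset, as in [16].

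**Lemma 3.** *(a) For bounded $g$, $|\operatorname{gen}(g)|\le\frac1n\sqrt{2C(W)\,\mathbb E\|d\|^2}$.*

*(b) Suppose that $g(W,z)=\langle\Phi(V,z),\omega(W)\rangle$ in a Hilbert space determined by $V$, with $\|\Phi\|\le\Lambda$ and $\|\omega\|\le1$. Then*

$$
|\operatorname{gen}(g)|\le\frac1n\sqrt{2C(V)\,\mathbb E\|d\|^2}+\frac{2\Lambda}{\sqrt n}.
$$

*Proof.* Let $U'$ be an independent copy of $U$, so that $\mathbb Ee^{\langle U',x\rangle}\le e^{\|x\|^2/2}$. For (a), apply Donsker–Varadhan to $\lambda\langle U,d\rangle-\lambda^2\|d\|^2/2$ given $(\tilde Z,W)$, and optimize over $\lambda$.

For (b), write $d=M\omega$, where the $i$-th row of $M$ is $\Phi(V,Z_i^-)-\Phi(V,Z_i^+)$. The matrix $\Gamma=MM^*$ depends only on $(\tilde Z,V)$, and $\operatorname{tr}\Gamma\le4n\Lambda^2$. Fix $\lambda,\gamma>0$ and put $Q=\Gamma(\Gamma+\gamma\,\mathrm{Id})^{-1}$. Maximizing over all vectors $\omega$ gives

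$$
\lambda\langle U,M\omega\rangle-\frac{\lambda^2}2\big(\|M\omega\|^2+\gamma\|\omega\|^2\big)\le\frac12U^\top QU.
$$

For fixed $Q$ and a standard Gaussian vector $\xi$,

$$
\mathbb Ee^{U'^\top QU'/2}=\mathbb Ee^{\langle U',Q^{1/2}\xi\rangle}\le\mathbb Ee^{\xi^\top Q\xi/2}=\det(\mathrm{Id}+\Gamma/\gamma)^{1/2}\le e^{2n\Lambda^2/\gamma}.
$$

Donsker–Varadhan, applied to $U^\top QU/2$ given $(\tilde Z,V)$, now yields

$$
\lambda\,\mathbb E\langle U,d\rangle\le C(V)+\frac{\lambda^2}2\mathbb E\|d\|^2+\frac{\lambda^2\gamma}2+\frac{2n\Lambda^2}\gamma .
$$

Take $\gamma=2\Lambda\sqrt n/\lambda$, optimize over $\lambda$, and repeat for $-g$. ∎

**Step 1: grouping the layers.** Let $k_0=0$, and let $k_j$ be the first $k$ with $\pi_k\le\pi_{k_{j-1}}/4$. Since $\pi_{L+1}=0$, this ends with $k_{J+1}=L+1$ for some $J\ge0$. For $0\le j\le J$, put $P_j=\pi_{k_j}$ and $\theta_j=\sqrt{\pi_L/P_j}$.

For $1\le j\le J$, the block $Q_j=K_{k_{j-1}+1}\cdots K_{k_j}$ is a contraction with factor $\epsilon_j=P_j/P_{j-1}\le1/4$, and $\theta_{j-1}=\sqrt{\epsilon_j}\,\theta_j$. Lemma 1 gives

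$$
Q_j=\zeta_j+A_j+B_j,\qquad A_j(t,\cdot)=a_{j,t}\,\zeta_j .
$$

These objects depend only on the weights of the block.

**Step 2: expanding the loss.** Fix $w$ and $y$, and let $f_j=K_{k_j+1}\cdots K_L\,\psi(w,\cdot,y)$. It takes values in $[0,1]$. By the first claim of Lemma 1, $\sup f_j-\inf f_j\le\theta_j$.

Let $c_J$ be the value of $f_J$ at a fixed point, and let $u_J=f_J-c_J$. Define recursively

$$
u_{j-1}=(Q_j-\zeta_j)u_j=A_ju_j+B_ju_j,\qquad c_{j-1}=c_j+\int u_j\,d\zeta_j .
$$

By induction, $f_j=c_j+u_j$. Also $c_{j-1}=(1-\zeta_j1)c_j+\int f_j\,d\zeta_j\in[0,1]$.

We claim that $\|u_j\|_\infty\le2\theta_j$. This holds for $j=J$. If it holds for $j$, then $u_j$ is the sum of a constant of size at most $2\theta_j$ and a function of size at most $\theta_j/2$. Hence

$$
\|u_{j-1}\|_\infty\le\epsilon_j\cdot2\theta_j+2\sqrt{\epsilon_j}\cdot\frac{\theta_j}2=(2\sqrt{\epsilon_j}+1)\theta_{j-1}\le2\theta_{j-1}.
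$$

Unrolling the recursion gives

$$
\ell=c_0+\sum_{j=1}^{J+1}g_j,\qquad g_j=B_1\cdots B_{j-1}A_ju_j\ \ (j\le J),\qquad g_{J+1}=B_1\cdots B_Ju_J .
$$

Since $c_0\in[0,1]$ depends only on $(w,y)$, we have $|\operatorname{gen}(c_0)|\le\Delta$.

**Step 3: the sizes of the terms.** Let $\beta_j=B_1\cdots B_j1$, with $\beta_0=1$, and let $s_j=\beta_j/P_j$. Since $B_j1\le\epsilon_j$, we have $1=s_0\ge\dots\ge s_J\ge0$ pointwise. For $j\le J$, Lemma 1 and Cauchy–Schwarz give

$$
g_j^2\le16\theta_j^2\Big(B_1\cdots B_{j-1}\sqrt{\epsilon_j-B_j1}\Big)^2\le16\theta_j^2\,\beta_{j-1}(\epsilon_j\beta_{j-1}-\beta_j)\le16\pi_LP_{j-1}(s_{j-1}-s_j).
$$

Also $g_{J+1}^2\le\theta_J^2\beta_J^2\le\pi_LP_Js_J$. These estimates telescope to

$$
\sum_{j=1}^{J+1}\frac{g_j^2}{P_{j-1}}\le16\pi_L\quad\text{pointwise}.\tag{8}
$$

**Step 4: the complexity of the terms.** Let $j\le J$, and work in $L^2(\zeta_j\times\text{counting measure on labels})$. There $g_j(w,(x,y))$ is the inner product of $u_j$ with the function

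$$
(t,y')\mapsto\mathbf 1\{y'=y\}\int(B_1\cdots B_{j-1})(x,dt')\,a_{j,t'}(t).
$$

This function depends on the weights only through $V_j=(w_1,\dots,w_{k_j})$. Its norm is at most $4P_{j-1}\sqrt{\epsilon_j}$, and the norm of $u_j$ is at most $2\theta_j\sqrt q$. After rescaling, Lemma 3(b) applies with $\Lambda_j=8\sqrt{q\pi_LP_{j-1}}$. Since $P_j\le4^{-j}$, we have $\sum_j\Lambda_j\le16\sqrt{q\pi_L}$.

For $g_{J+1}$ we use Lemma 3(a), with $V_{J+1}=W$.

**Step 5: summing.** Let $d^{(j)}$ be the difference vector of $g_j$. By (8), $\sum_j\|d^{(j)}\|^2/P_{j-1}\le64n\pi_L$. Cauchy–Schwarz over $j$ gives

$$
|G|\le\Delta+\sqrt{\frac{128\pi_L}n\sum_{j=1}^{J+1}P_{j-1}C(V_j)}+32\sqrt{\frac{q\pi_L}n}.
$$

Put $\bar I_k=\min\{I_k,n\}$ and $\bar I_0=0$. If $k_{i-1}<k\le k_i$, then $\pi_{k-1}>P_{i-1}/4$. Consequently $\sum_{j:k_j\ge k}P_{j-1}\le\frac43P_{i-1}\le\frac{16}3\pi_{k-1}$, and

$$
\sum_jP_{j-1}C(V_j)\le\sum_k(\bar I_k-\bar I_{k-1})\sum_{j:k_j\ge k}P_{j-1}\le\frac{16}3\sum_kp_k\bar I_k .
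$$

Since $128\cdot\frac{16}3+32^2<42^2$, one more use of Cauchy–Schwarz proves the theorem. ∎

### 8.4 Proofs of Theorems 2 and 4

**The network.** Every feature space consists of $N$ indices and two further symbols, the bits $\pm1$. Let $X$ be a uniform index and $Y$ an independent uniform sign. Each $w_k$, including $h$, assigns a sign to every index.

Layer $k$ has fixed parameters $\alpha_k,\beta_k,\gamma_k\in[0,1]$. It keeps an index $x$ with probability $\alpha_k$, and otherwise outputs a random bit of mean $\beta_kw_k(x)$. It maps a bit $b$ to a random bit of mean $\gamma_kb$. The classifier predicts $h(x)$ on an index $x$, and $b$ on a bit $b$. The 0–1 loss is then $\frac12\big(1-y\sum_ka_kw_k(x)\big)$, where

$$
a_k=\alpha_1\cdots\alpha_{k-1}(1-\alpha_k)\beta_k\gamma_{k+1}\cdots\gamma_L\ \ (k\le L),\qquad a_{L+1}=\alpha_1\cdots\alpha_L .
$$

**The algorithm.** We use the successive refinement of a binary source [17]. Put $\rho_k=\sqrt{1-e^{-2\iota_k/n}}$. Let $m(x)$ be the label of $x$ if $x$ occurs exactly once in $S$, and $0$ otherwise. Draw the signs $h(x)$ independently, with means $\rho_{L+1}m(x)$. For $k=L,\dots,1$, obtain $w_k(x)$ by multiplying $w_{k+1}(x)$ by a fresh sign of mean $\rho_k/\rho_{k+1}$, where $0/0=0$.

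Then $S\to w_{L+1}\to\dots\to w_1$ is a Markov chain. Comparing $P_{w_k|S}$ with the uniform law gives

$$
I_k=I(S;w_k)\le n\sum_{j\ge1}\frac{\rho_k^{2j}}{2j(2j-1)}\le-\frac n2\log(1-\rho_k^2)=\iota_k .
$$

Every network has risk $1/2$, so

$$
G=\tfrac12(1-1/N)^{n-1}\sum_ka_k\rho_k.\tag{9}
$$

**Theorem 4.** Take $\alpha_k=\eta_k$ and $\beta_k=\gamma_k=1$. The two bits serve as codewords, so layer $k$ is a $(2,\eta_k)$-contraction by the example in Section 3. Here $a_k=p_k$, and we let $N\to\infty$ in (9). Setting every $w_k$ equal to a given labelling fits that labelling with zero loss.

**Theorem 2.** We may assume that $\bar\iota=\sum_kp_k\iota_k>0$. Set

$$
s_k=1-\frac1{2\bar\iota}\sum_{j\le k}p_j\iota_j\in[\tfrac12,1],\qquad\alpha_k=\eta_k\frac{s_k}{s_{k-1}},\qquad\gamma_k=\sqrt{\eta_k},
$$

and choose $\beta_k$ so that $\alpha_k+(1-\alpha_k)\beta_k^2=\eta_k$.

To verify (3), shift $f$ by a constant so that it takes opposite values on the two bits. Then $(K_kf)^2\le\eta_kK_k(f^2)$, with equality on bits and by Cauchy–Schwarz on indices. Hence, for every $\mu$,

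$$
(1-\eta_k)\operatorname{Var}_\mu(K_kf)\le\eta_k\int\big[K_k(f^2)-(K_kf)^2\big]d\mu=\eta_k\big[\operatorname{Var}_{\mu K_k}(f)-\operatorname{Var}_\mu(K_kf)\big].
$$

This is (3).

For $k\le L$, we have $(1-\alpha_k)^2\beta_k^2\ge(1-\eta_k)(\eta_k-\alpha_k)$ and $\alpha_1\cdots\alpha_{k-1}=\pi_{k-1}s_{k-1}$. Therefore

$$
a_k^2\ge\pi_Lp_ks_{k-1}(s_{k-1}-s_k)\ge\frac{\pi_Lp_k^2\iota_k}{4\bar\iota}.
$$

The last expression is also a lower bound for $a_{L+1}^2$, because $a_{L+1}\ge\pi_L/2$ and $p_{L+1}=\pi_L$. Thus $\sum_ka_k\sqrt{\iota_k}\ge\frac12\sqrt{\pi_L\bar\iota}$. Since $\iota_k\le n$, concavity gives $\rho_k\ge0.9\sqrt{\iota_k/n}$. Taking $N=10n$ in (9) proves the claim. ∎

### 8.5 Proof of Theorem 3

Fix the weights, and let $\mu_0$ be the law of $X$. For $k=1,\dots,L$, apply Lemma 2 with input law $\mu_{k-1}$ to write $K_k=(1-\eta_k)A_k+\eta_kB_k$. Put $\nu_k=\mu_{k-1}K_k$ and $\mu_k=\mu_{k-1}B_k$. If $\eta_k=1$, take $B_k=K_k$; then $p_k=0$ and the $k$-th term below is omitted.

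Expanding according to the first use of a kernel $A_k$, as in Doeblin's splitting argument, gives

$$
\ell=\sum_{k=1}^Lp_k\,M_kf_k+p_{L+1}\,B_1\cdots B_L\psi,
$$

where $M_k=B_1\cdots B_{k-1}A_k$ and $f_k=K_{k+1}\cdots K_L\psi\in[0,1]$. The Markov kernel $M_k$ depends only on $w_1,\dots,w_k$.

Let $\Xi_k(S,w_{\le k})$ be the total variation distance between

$$
\frac1n\sum_iM_k(X_i,\cdot)\otimes\delta_{Y_i}\qquad\text{and}\qquad\int M_k(x,\cdot)\otimes\delta_y\,D(dx,dy).
$$

Whatever the later layers are, $|\operatorname{gen}(M_kf_k)|\le\mathbb E\,\Xi_k$.

For fixed weights, $M_k(X,\cdot)$ almost surely has a density $m_X$ with respect to $\nu_k$. Lemma 2 and Jensen's inequality give $\mathbb E\int m_X^2\,d\nu_k\le4r/(1-\eta_k)$. For an independent sample $S'$, it follows that

$$
\mathbb E\,\Xi_k(S',w_{\le k})\le\frac12\sum_y\int\sqrt{\frac{\mathbb E[\mathbf 1\{Y=y\}\,m_X^2]}n}\,d\nu_k\le\sqrt{\frac{qr}{(1-\eta_k)n}} .
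$$

Replacing one example changes $\Xi_k$ by at most $1/n$. The bounded differences inequality gives $\log\mathbb Ee^{\lambda(\Xi_k-\mathbb E\Xi_k)}\le\lambda^2/(8n)$ under $S'$. Donsker–Varadhan, optimized over $\lambda$, now gives

$$
|\operatorname{gen}(M_kf_k)|\le\sqrt{\frac{I_k}{2n}}+\sqrt{\frac{qr}{(1-\eta_k)n}} .
$$

The function $B_1\cdots B_L\psi$ takes values in $[0,1]$, so its generalization error is at most $\sqrt{I(S;W)/(2n)}$ in absolute value [2]. Each of these errors is also at most $1$. Summing with weights $p_k$ proves the theorem. ∎

### 8.6 Proofs of the Corollaries

**Corollary 1.** Let $b=\sigma\sqrt{2\log(2n)}$ and $\gamma=b/(2\sigma^2)$. Write $\psi-R(w)$ as its clipping to $[-b,b]$ plus a remainder $\varrho$. By Theorem 1, the clipped part contributes at most $2b\mathcal B$.

For fixed $w$ and a fresh example,

$$
\mathbb P(|\varrho|>s)\le2e^{-(b+s)^2/(2\sigma^2)}\le e^{-2\gamma s}/n .
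$$

Hence $\mathbb Ee^{\gamma|\varrho|}\le1+1/n$. This gives $\gamma\,\mathbb E|\varrho|\le1/n$ and $\log\mathbb E[e^{\gamma|\varrho|}\mid Y=y]\le1/(nP_Y(y))$.

For the $i$-th training example, condition on $(W,Y_i)$. The whole network is a $\pi_L$-contraction, so Donsker–Varadhan at the last layer gives

$$
\gamma\,\mathbb E|\varrho_i|\le\pi_LI(X_i;W\mid Y_i)+q/n .
$$

Average over $i$, and use $\sum_iI(X_i;W\mid Y_i)\le I(S;W)$ and $1/\gamma\le2\sigma$. ∎

**Corollary 2.** We apply the argument of Pensia, Jog and Loh [18] to the first $k$ layers only. Let $V_t=(w_{1,t},\dots,w_{k,t})$. Given $S$, the past and the current gradients, $V_t$ is Gaussian. Compare it with the Gaussian of the same covariance centred at $V_{t-1}$. This gives

$$
I(S;V_t\mid V_0,\dots,V_{t-1})\le\sum_{j\le k}\frac{\alpha_{j,t}^2M_j^2}{2\tau_{j,t}^2},
$$

even though the gradients depend on later layers. Summing over $t$ bounds $I_k$. Finally, $\sum_{k\ge j}p_k=\pi_{j-1}$. ∎

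**Corollary 3.** For $k\le L$ we have $I_k\le kb$, and $\sum_{k\le L}p_k\sqrt k\le(1-\eta)^{-1/2}$ by Cauchy–Schwarz. Substitute these into Theorem 3. An empirical risk minimizer satisfies $\mathbb ER_S(W)\le\inf_wR(w)$, so its expected excess risk is at most $G$. ∎

## 9 Conclusions

We have determined how contraction and the placement of information together limit the expected generalization error. (1) Under the usual strong data processing hypothesis, the governing quantity is $\eta^{L/2}\sqrt{I_\eta/n}$, and the classifier's information enters with the factor $\eta^L$. (2) The discount persists when layers preserve $r$ directions, so it is compatible with zero risk. (3) Noise in training and limits on precision matter most in the first layers. (4) It remains open to obtain such a discount from contraction factors measured only at the actual feature distribution, which could be much smaller in wide networks.
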